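# Exponentially many locally optimal extremals for the discrete-time maximum principle on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time Pontryagin maximum principle (PMP) of Phogat, Chatterjee and Banavar turns an optimal control problem on a matrix Lie group into a two-point boundary value problem. We determine how many solutions this problem can have in its motivating application: minimum energy maneuvers of a rigid spacecraft, in the Moser–Veselov model, with the torque in a box and the momentum in a ball. We allow any body with three distinct moments of inertia, any sufficiently small fixed step, and any boundary attitudes. The boundary momenta are taken near the largest permitted spin about the intermediate axis. As the horizon $N$ grows, the set of normal extremals then has $e^{\Theta(N)}$ connected components. Exponentially many of them consist of local minimizers with cost of order $N$, although the optimal cost stays bounded. Consequently, no necessary condition for local optimality can reduce the candidates of the PMP to a subexponential number.

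## 1. Introduction

A maximum principle is useful to the extent that it shortens the list of candidates for an optimal control. Phogat, Chatterjee and Banavar [13] proved such a principle for discrete-time systems on matrix Lie groups under simultaneous state and control constraints. Their aim was to obtain optimal attitude maneuvers by solving the resulting boundary value problem. The principle has since been extended to manifolds and nonsmooth costs [2, 6] and to min-max problems [4]. Shooting methods for the spacecraft problem appear in [7, 14].

These works do not say how long the list of candidates is, or whether further conditions could shorten it. The question arises already in [13]: we show in §4 that its first numerical maneuver, as described there, is not globally optimal. That example lives on $\mathrm{SO}(2)$, where competing maneuvers are distinguished by their winding numbers, and only $O(N)$ winding numbers are possible in $N$ steps. On $\mathrm{SO}(3)$ there are just two homotopy classes of paths, so one might hope for fewer competitors. We prove that there can be exponentially many, and that this is the largest possible order of growth.

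Multiple local optima are known in other settings. Osinga and Hauser [12] computed coexisting locally optimal solutions for an inverted pendulum. You and Wu [16] constructed quantum circuits with exponentially many local minima, using specially designed data and a state dimension that grows with the number of parameters. Here the system is the standard rigid body, the data are time-invariant, the cost and the constraint sets are convex, and only the horizon grows. We know of no earlier superpolynomial lower bound for this problem.

The local minimizers are built from the flips of a body spinning about its intermediate axis [1]. We minimize over paths with a prescribed itinerary and then prove that the auxiliary constraints are inactive. This strategy comes from the variational theory of connecting orbits [9, 15]; the closest work we know is that of Kalies, Kwapisz, VandenBerg and VanderVorst [5]. We also use the free-time action of Mañé [8]. Two difficulties are particular to the spacecraft. It can erase an itinerary at arbitrarily small energy by slowing down gradually, and it must reach a prescribed attitude at a prescribed instant.

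The results are stated in §2 and the main theorem is proved in §3. The single-axis example is in §4, and the appendices contain the remaining proofs.

## 2. Background and Main Results

Consider a rigid spacecraft with inertia matrix $J=\operatorname{diag}(J_1,J_2,J_3)$, attitude $R_t\in\mathrm{SO}(3)$, body momentum $\Pi_t\in\mathbb R^3$ and torque $u_t\in\mathbb R^3$. Let $e_1,e_2,e_3$ be the standard basis, write $\hat xy=x\times y$, and put $J_d=\frac12\operatorname{tr}(J)I-J$. For a step length $h>0$, discrete mechanics gives the model [7, 11]

$$
R_{t+1}=R_tF(\Pi_t),\qquad \Pi_{t+1}=\Phi(\Pi_t)+hu_t,\qquad \Phi(x):=F(x)^{\top}x, \tag{2.1}
$$

where $F(x)\in\mathrm{SO}(3)$ is the solution near the identity of $h\hat x=FJ_d-J_dF^{\top}$. Given bounds $c,d>0$ and boundary data with $|\Pi_{\rm i}|,|\Pi_{\rm f}|\le d$, the minimum energy problem is

$$
\begin{aligned}
\text{minimize}\quad&\mathscr J(\mathbf u):=\tfrac12\sum_{t=0}^{N-1}|u_t|^2\\
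\text{subject to}\quad&
\begin{cases}
(2.1)\text{ and }u_t\in[-c,c]^3&\text{for }t=0,\dots,N-1,\\
|\Pi_t|\le d&\text{for }t=1,\dots,N-1,\\
(R_0,\Pi_0)=(R_{\rm i},\Pi_{\rm i}),\\
(R_N,\Pi_N)=(R_{\rm f},\Pi_{\rm f}).
\end{cases}
\end{aligned}\tag{2.2}
$$

**Assumption 2.1.** Throughout, $0<J_1<J_2<J_3$ and $hd\le h_0$, where $h_0>0$ is sufficiently small and depends only on $J$.

Define the matrix $B(x)$ by $\widehat{B(x)y}=F(x)^{\top}DF(x)y$. For (2.2), the PMP of [13, Problem 1] asks for $\nu\in\{-1,0\}$, vectors $\rho^t,\xi^t\in\mathbb R^3$ and scalars $\mu^t\le0$, not all zero, such that

$$
\begin{aligned}
&\rho^{t-1}=F(\Pi_t)\rho^t, &&1\le t<N,\\
&\xi^{t-1}=D\Phi(\Pi_t)^{\top}\xi^t+B(\Pi_t)^{\top}\rho^t+\mu^t\Pi_t, &&1\le t<N,\\
&\mu^t(|\Pi_t|^2-d^2)=0, &&1\le t<N,\\
&\langle\nu u_t+h\xi^t,\ \tilde u-u_t\rangle\le0\quad\text{for all }\tilde u\in[-c,c]^3, &&0\le t<N.
\end{aligned}\tag{2.3}
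$$

These are the Fritz John conditions of (2.2), so they hold at every local minimizer. Let $\mathcal E$ be the set of *normal extremals*, that is, of admissible controls satisfying (2.3) with $\nu=-1$.

**Definition 2.2.** A *trap* is a nonempty compact connected set of admissible controls such that $\mathscr J$ is constant on the set and strictly larger at all other admissible controls in some neighborhood of it.

Thus a strict local minimizer is a trap with one element.

**Theorem 2.3.** *Let Assumption 2.1 hold.*

*(EX-i) For every horizon and all boundary data, $\mathcal E$ has at most $e^{\Gamma N}$ connected components, where $\Gamma$ is an absolute constant. The cost is constant on each component.*

*Moreover, there exist $\kappa>0$ and $N_0$, depending on $J,h,c,d$, such that the following hold whenever $N\ge N_0$, the attitudes $R_{\rm i},R_{\rm f}$ are arbitrary, and $\Pi_{\rm i},\Pi_{\rm f}$ lie within distance $\kappa$ of $de_2$:*

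*(EX-ii) At least $e^{\kappa N}$ components of $\mathcal E$ are traps on which the torque bounds are inactive and (2.3) has no nontrivial solution with $\nu=0$.*

*(EX-iii) These traps can be chosen to have cost at least $\kappa N$, whereas the optimal cost is at most $1/\kappa$.*

The theorem limits what a refinement of the PMP can achieve.

- Every necessary condition for local optimality, of whatever order, holds on every trap. No such condition can bring the number of candidates below $e^{\kappa N}$.
- The Hamiltonian is strictly concave in $u$ when $\nu=-1$. The traps therefore satisfy the full maximization condition, and not just the gradient condition of [13].
- Every admissible control costs at most $3c^2N/2$. The traps are thus within a constant factor of the *worst* admissible control.

**Remark 2.4.** The step is fixed as $N\to\infty$, and we do not track the dependence of $\kappa$ on $h$. We do not prove that the traps are single points. The theorem counts candidates and is not a lower bound on the running time of other methods, such as dynamic programming.

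### 2.1. Problem 1: inactive constraints

The proof of Theorem 2.3 uses the momentum bound. The count remains superpolynomial even among maneuvers on which no constraint is active.

**Proposition 2.5.** *Let Assumption 2.1 hold and let $d/2<r<d$. Suppose that $\Pi_{\rm i}=\Pi_{\rm f}=re_2$ and $R_{\rm i}e_2=R_{\rm f}e_2$. There is $\kappa'>0$ such that, for all large $N$, problem (2.2) has at least $\exp(\kappa'N/\log N)$ traps on which all torque and momentum bounds are inactive.*

These remain traps when the bounds are deleted, which gives the fully actuated problem of [7] with zero potential. The proof is in Appendix A.

## 3. Proof of Theorem 2.3

**Sketch of proof.** The argument has five steps.

- **Step (I).** Momentum paths near the separatrices of the free body receive a locally constant itinerary.
- **Step (II).** We ignore the attitude, free the horizon at a small price per step, and estimate the cost of cutting and rebuilding a path.
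- **Step (III).** Almost minimizing paths stay strictly inside the region where itineraries are defined, however long they are.
- **Step (IV).** For exponentially many itineraries, some almost minimizing path has the required horizon and boundary data.
- **Step (V).** We obtain the traps and prove the upper bound.

Replacing $(\Pi,h,u)$ by $(\Pi/d,hd,u/d^2)$, we assume that $d=1$.

### 3.1. Step (I). Itineraries

Write $x=(x^{(1)},x^{(2)},x^{(3)})$ and put

$$
a=\sqrt{J_1^{-1}-J_2^{-1}},\quad b=\sqrt{J_2^{-1}-J_3^{-1}},\quad p(x)=ax^{(1)}-bx^{(3)},\quad q(x)=ax^{(1)}+bx^{(3)}.
$$

The constants in $O(h)$ and $O(h^2)$ depend only on $J$.

**Claim 3.1.** *The following hold on the ball $|x|<2$.*

*(a) $F$ is a semialgebraic diffeomorphism onto an open subset of $\mathrm{SO}(3)$, and $B=hJ^{-1}+O(h^2)$. The map $\Phi$ is a bijection of each sphere about $0$. The matrix $F(re_2)$ is the rotation about $e_2$ through $\arcsin(hr/J_2)$.*

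*(b) There is a smooth function $\lambda(x)=hab\,x^{(2)}+O(h^2)$ with*
$$p\circ\Phi=e^{\lambda}p,\qquad q\circ\Phi=e^{-\lambda}q.$$
*With $\Lambda:=\lambda(e_2)=-\lambda(-e_2)$, we have $|\lambda(x)|\le\Lambda|x|$ for $|x|\le1$.*

*(c) $\Phi(x)=x+O(h)$, and $\Phi(x)^{(2)}-x^{(2)}=h\frac{a^2+b^2}{4ab}(q^2-p^2)+O(h^2)$.*

*Proof.* See Appendix B.1. ∎

A *path* of length $n$ is a sequence $x_0,\dots,x_n$ in the closed unit ball. Its *kicks* are $v_t=x_{t+1}-\Phi(x_t)$, and its *energy* is $\sum|v_t|^2$. The radius $|x_t|$ changes by at most $|v_t|$ in step $t$. For the momentum path of a control we have $v_t=hu_t$.

Fix $\eta\in(0,h^2]$ with $\eta<hc$, small enough for Claim 3.3 below. A path is *confined* if, for all $t$,

$$
|x_t|\ge\tfrac12,\qquad\min\{|p(x_t)|,|q(x_t)|\}\le\eta,\qquad|v_t|\le\eta. \tag{3.1}
$$

Confined paths satisfy the torque bounds strictly.

The *north cap* and *south cap* are the regions $x^{(2)}\ge\frac14$ and $x^{(2)}\le-\frac14$. By Claim 3.1(b),

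$$
\lambda\ge hab/8\ \text{ on the north cap},\qquad\lambda\le-hab/8\ \text{ on the south cap}. \tag{3.2}
$$

If $|x|\ge\frac12$ and $|x^{(2)}|\le\frac13$, then $\max\{|p|,|q|\}\ge\gamma:=\min\{a,b\}/3$. In the band $|x^{(2)}|\le\frac13$, a confined path therefore lies in one of four *gates*:

- the descending gates $\{\pm p\ge\gamma,\ |q|\le\eta\}$;
- the ascending gates $\{\pm q\ge\gamma,\ |p|\le\eta\}$.

The sign is the *label* of the gate. Steps have length $O(h)$, so consecutive points in the band lie in the same gate. By Claim 3.1(c), a step from a descending gate decreases $x^{(2)}$ by at least $h\gamma^2/4$. A step from an ascending gate increases it by at least that amount.

Call $x$ *upper* if $x^{(2)}\ge0$, and *lower* otherwise. A *descent* is a step from an upper point to a lower one, and an *ascent* is the reverse. Both ends of a descent lie in one descending gate, and both ends of an ascent lie in one ascending gate. The *itinerary* of a confined path is the sequence of labels of these crossings.

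The itinerary is locally constant among confined paths of a given length whose endpoints have $x^{(2)}\ne0$. Indeed, a small perturbation can change the side of $x_t$ only if $x_t^{(2)}=0$. In that case its two neighbors are strictly on opposite sides, so the crossing moves by one step within the same gate.

From now on $\varepsilon>0$ is small and $L=\log(1/\varepsilon)$. The letter $C$ denotes constants depending only on $J,h,\eta$. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in the path, its itinerary and its length.

On a sphere of radius $r\in[\frac12,1]$, the half circles $\{q=0,\ \pm p\ge0\}$ are the *descending meridians*, oriented from the north pole $re_2$ to the south pole $-re_2$. The half circles $\{p=0,\ \pm q\ge0\}$ are the *ascending meridians*, oriented from south to north. Each is invariant under $\Phi$ and meets exactly one gate, whose label it inherits.

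**Claim 3.2.** *Let $z$ lie on a meridian. Within that meridian there are confined paths from its initial pole to $z$, and from $z$ to its final pole. Each has at most $CL$ steps and at most two nonzero kicks, of size at most $C\varepsilon$.*

**Claim 3.3.** *Let $\eta$ be small enough in terms of $J$ and $h$. Suppose that the momentum path of an admissible control is confined, contains a descent, and has both endpoints in $\{x^{(2)}\ge\frac12\}$. Then (2.3) has no nontrivial solution with $\nu=0$.*

*Proofs.* See Appendices B.2 and B.3. ∎

### 3.2. Step (II). Cutting and rebuilding paths

The *action* of a path between times $s$ and $s'$ is

$$
A[s,s']=\sum_{s\le t<s'}\bigl(|v_t|^2+\varepsilon^2\bigr)\ \ge\ 2\varepsilon\sum_{s\le t<s'}|v_t|. \tag{3.3}
$$

We write $A(Z)$ for the total action of a path $Z$. A *loop* is a confined path, of any length, from $e_2$ to $e_2$.

**Lemma 3.4.** *There is a constant $C_0$ such that the following holds with $\ell:=2L/\Lambda+C_0$. Every sequence of $2k$ labels is the itinerary of a loop on the unit sphere with action at most $(k\ell+C_0L)\varepsilon^2$ and energy at most $C(k+1)\varepsilon^2$. Along this loop, $|pq|\le C\varepsilon$ and $|v_t|\le C\varepsilon$.*

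We call these the *standard loops*.

*Proof.* For $k=0$ take the loop of length zero. Otherwise, kick $e_2$ to a nearby point of the sphere with $q=0$ and $p=\pm\varepsilon$, according to the first label.

Then move freely, except for one kick in each gate visited. This kick rotates the point about $e_2$ so that the smaller of the coordinates $p,q$ becomes $\pm\varepsilon$, according to the next label. In the last gate set that coordinate to $0$ instead, and finish with Claim 3.2.

Free motion preserves $pq$ and the signs of $p$ and $q$. Hence $|pq|\le C\varepsilon$ throughout, the kicks have size at most $C\varepsilon$, and the labels are the prescribed ones. Each passage from one cap to the other takes at most $C$ steps.

Consider a stay of $m$ steps in the north cap, other than the last stay. It begins with $|p|\ge\varepsilon/C$, so $\sum\lambda(x_t)\le L+C$ over the stay. By (3.2), $|p|$ grows geometrically and $|q|$ decays geometrically. Both are bounded, so

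$$
\sum|x_t-e_2|\le C\sum\bigl(|p(x_t)|+|q(x_t)|\bigr)\le C.
$$

Since $\lambda$ is Lipschitz, $\sum\lambda(x_t)\ge m\Lambda-C$. Thus $m\le L/\Lambda+C$. The same argument applies in the south cap with $p$ and $q$ exchanged. Adding the lengths and the squared kicks gives the bounds. ∎

For a word $w\in\{\pm1\}^M$, let $I(w)$ be the itinerary with $2M$ labels in which the $j$th descent has label $(-1)^{j-1}$ and the $j$th ascent has label $w_j$. The ascents carry the word, while the alternating descents force $p$ to change sign repeatedly.

Let $\alpha(w)$ be the least action of a loop with itinerary $I(w)$. It is attained, because bounded action implies bounded length, and loops of a given length and itinerary form a compact set. The *excess* of such a loop is its action minus $\alpha(w)$.

For a loop $x_0,\dots,x_n$ with itinerary $I(w)$, let $t_1<\dots<t_M$ be the starting times of its descents. Put $t_0=0$ and $t_{M+1}=t_{M+2}=n$. A *cycle* is an interval $[t_j,t_{j+1}]$ with $1\le j<M$. Let $V=\max_t|v_t|$.

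The next lemma shows that the standard loops have the least possible action per cycle, to leading order.

**Lemma 3.5.** *On a cycle, let $A$ be the action and let $S=\sum|\lambda(x_t)|$. Then*

$$
\sum|v_t|\ge e^{-S/2}/C. \tag{3.4}
$$

*For each $\theta\in(0,1)$ there is a constant $C_\theta$ such that*

$$
\theta A+\beta\varepsilon^2S/\Lambda\ge\varepsilon^2(\beta\ell-C_\theta)\qquad\text{for all }\beta\in[0,2]. \tag{3.5}
$$

*In particular, $A\ge(1-o(1))\ell\varepsilon^2$.*

*Proof.* The numbers $p_t=p(x_t)$ satisfy $p_{t+1}=e^{\lambda(x_t)}p_t+p(v_t)$. At the ends of the cycle they have opposite signs and modulus at least $\gamma$. Choose $\tau$ with $p_\tau p_{\tau+1}\le0$. Then both $e^{\lambda(x_\tau)}|p_\tau|$ and $|p_{\tau+1}|$ are at most $C|v_\tau|$.

Split $S=S_1+S_2$ into the terms with $t\le\tau$ and those with $t>\tau$. Solving the recursion backward and forward from this step gives $\gamma\le Ce^{S_i}\sum|v_t|$ for $i=1,2$. This proves (3.4).

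Put $y=L-S/2$. By (3.3) and (3.4), the left side of (3.5) is at least

$$
\varepsilon^2\bigl(\theta e^{y}/C-2\beta y/\Lambda+2\beta L/\Lambda\bigr).
$$

The sum of the first two terms in parentheses is bounded below uniformly in $y$ and $\beta$, which proves (3.5). Finally, $\varepsilon^2S/\Lambda\le A$ by Claim 3.1(b). Taking $\beta=1-\theta$, with $\theta$ arbitrarily small, gives the last assertion. ∎

**Lemma 3.6.** *For $0\le j\le M$ there are a time $\sigma_j\in[t_j,t_{j+1}]$ and a loop $H_j$, whose itinerary is the first $2j$ labels of $I(w)$, such that*

$$
A(H_j)\le A[0,\sigma_j]+2\varepsilon(1-|x_{\sigma_j}|+V)+C\varepsilon^2L.
$$

*The length of $H_j$ lies between $\sigma_j$ and $\sigma_j+(1-|x_{\sigma_j}|+V)/\varepsilon+CL$.*

*For $1\le j\le M+1$ there are a time $\sigma'_j\in[t_j,t_{j+1}]$ and a loop $T_j$, whose itinerary is $I(w)$ with its first $2j-2$ labels removed, such that*

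$$
A(T_j)\le A[\sigma'_j,n]+2\varepsilon(1-|x_{\sigma'_j}|+V)+C\varepsilon^2L.
$$

*One may take $\sigma_0=0$ and $\sigma'_{M+1}=n$.*

*Proof.* Let $H_0$ and $T_{M+1}$ have length zero. Assume $1\le j\le M$, and let $\tau$ be the starting time of the $j$th ascent.

Let $K_t$ be the segment from $\Phi(x_t)$ to $x_{t+1}$, with any part inside $\{|x|<\frac12\}$ replaced by the short great circle arc with the same ends. This curve lies in the ball having the segment as diameter, so its points are within $|v_t|$ of both ends.

The map $\Phi$ preserves the sign of $p$, while $p$ changes sign or vanishes between times $t_j+1$ and $t_{j+1}$. Hence there are $t\in(t_j,t_{j+1})$ and $z\in K_t$ with $p(z)=0$.

*Construction of $H_j$.* Keep $x_0,\dots,x_t$ and step to $z$. This does not enlarge the kick. The step is not a descent, because $p(z)=0$.

- If $t>\tau$, then $x_t$ and hence $z$ are upper. Follow an ascending meridian through $z$ to the north pole. No crossing is added.
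- If $t\le\tau$ and $w_jq(z)\ge0$, follow the ascending meridian with label $w_j$ to the north pole. Exactly one crossing occurs from $x_t$ onward, namely an ascent with label $w_j$.
- If $t\le\tau$ and $w_jq(z)<0$, then $q$ vanishes at a point of some $K_{t'}$ with $t\le t'\le\tau$. Use that step and point as $t$ and $z$ instead. Now $x_t$ is lower and $q(z)=0$, so the step to $z$ is not an ascent and $z$ is lower. Follow a descending meridian to the south pole, and then the ascending meridian with label $w_j$.

In each case we reach $|z|e_2$ with the required itinerary. By Claim 3.2, the meridians add at most $CL$ steps and action $C\varepsilon^2L$.

Finish by moving along the axis to $e_2$ in $\lceil(1-|z|)/\varepsilon\rceil$ equal steps. Since $\Phi$ fixes the axis, this costs at most $2\varepsilon(1-|z|)+\varepsilon^2$. Put $\sigma_j=t+1$ and note that $|z|\ge|x_{\sigma_j}|-V$.

*Construction of $T_j$.* Return to the original $t$ and $z$. The loop will end with $\Phi^{-1}(z),x_{t+1},\dots,x_n$, which again does not enlarge the kick.

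- If $t<\tau$, then $x_{t+1}$ is lower. So is $\Phi^{-1}(z)$, since a descent cannot start where $p=0$. Reach $\Phi^{-1}(z)$ from the south pole along an ascending meridian, without a crossing.
- If $t\ge\tau$ and $w_jq(z)\ge0$, reach $\Phi^{-1}(z)$ from the south pole along the ascending meridian with label $w_j$. Exactly one crossing occurs up to $x_{t+1}$, and it has label $w_j$.
- If $t\ge\tau$ and $w_jq(z)<0$, replace $t,z$ by a step $t'\in[\tau,t]$ and a zero of $q$ on $K_{t'}$. Now $x_{t+1}$ is upper and $q(z)=0$, so $\Phi^{-1}(z)$ is upper. Start at the south pole, traverse the ascending meridian with label $w_j$, and then reach $\Phi^{-1}(z)$ along a descending meridian without a further crossing.

In each case, prefix the axial move from $e_2$ to $|z|e_2$ and the descending meridian with label $(-1)^{j-1}$. Put $\sigma'_j=t$. The estimates are the same as before. ∎

Let $0\le j<j'\le M+1$. The concatenation of $H_j$, a standard loop with the missing labels, and $T_{j'}$ has itinerary $I(w)$, so its action is at least $\alpha(w)$. For a loop of excess $\Delta$ this gives

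$$
A[\sigma_j,\sigma'_{j'}]\le\Delta+2\varepsilon\bigl(2-|x_{\sigma_j}|-|x_{\sigma'_{j'}}|+2V\bigr)+(j'-j-1)\ell\varepsilon^2+C\varepsilon^2L. \tag{3.6}
$$

### 3.3. Step (III). The auxiliary constraints are inactive

**Proposition 3.7.** *Fix $\delta\in(0,\frac12]$. For all sufficiently small $\varepsilon$ and all words $w$, every loop with itinerary $I(w)$ and excess at most $\delta^2\varepsilon/10$ satisfies, for all $t$,*

$$
|v_t|\le C\sqrt\varepsilon<\eta,\qquad\min\{|p(x_t)|,|q(x_t)|\}<\eta,\qquad|x_t|>1-\delta.
$$

*Proof.* *The kicks.* For $0\le i\le M$, apply (3.6) with $j=\max\{i-1,0\}$ and $j'=i+1$. It gives $A[t_i,t_{i+1}]\le C\varepsilon$, so $V\le C\sqrt\varepsilon$.

*The distance from the meridians.* Suppose that $\min\{|p|,|q|\}=\eta$ at time $s$. The product $pq$ changes by at most $CV$ per step. For any fixed $m_0$ and small $\varepsilon$, we therefore have $|pq|\ge\eta^2/2$ during the next $m_0$ steps. During these steps the loop cannot end, $|p|$ and $|q|$ are at least $1/C$, and $p$ keeps its sign.

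By (3.2), each of these steps taken in the north cap multiplies $|p|$ by at least $e^{hab/16}$. In the south cap the same holds for $|q|$. Every stay in a cap thus lasts at most $C$ steps, as does every passage between the caps, with $C$ independent of $m_0$. For large $m_0$ there are two successive descents with the same label, contrary to the definition of $I(w)$.

*The radius.* Suppose that $|x_{s_0}|\le1-\delta$, and put $\theta=\delta^2/100$. Let $[s,s')$ be the maximal interval of times containing $s_0$ on which $|x_t|\le1-2\theta$. Since $|\lambda(x)|\le\Lambda|x|$,

$$
|v_t|^2+\varepsilon^2\ge\theta(|v_t|^2+\varepsilon^2)+(1+\theta)\varepsilon^2\frac{|\lambda(x_t)|}{\Lambda}+(1-2\theta-|x_t|)(|v_t|^2+\varepsilon^2).
$$

All three terms on the right are nonnegative on $[s,s')$. By (3.5) with $\beta=1+\theta$, the first two contribute at least $\ell\varepsilon^2$ on each cycle contained in $[s,s']$, once $\varepsilon$ is small.

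From time $s_0$ until the radius first exceeds $1-\delta/2$, the coefficient of the third term is at least $\delta/4$. On these steps $\sum|v_t|\ge\delta/2$. If $[s,s']$ contains $m$ cycles, (3.3) therefore gives

$$
A[s,s']\ge m\ell\varepsilon^2+\delta^2\varepsilon/4. \tag{3.7}
$$

Let $s\in[t_i,t_{i+1})$ and $s'\in(t_{i'},t_{i'+1}]$. Take $j=\max\{i-1,0\}$ and $j'=i'+1$. Then $\sigma_j\le s$, $\sigma'_{j'}\ge s'$ and $j'-j-1\le m+2$. Both $|x_s|$ and $|x_{s'}|$ are at least $1-2\theta-V$, so (3.3) gives

$$
A[\sigma_j,s]+A[s',\sigma'_{j'}]\ge2\varepsilon\bigl(2-|x_{\sigma_j}|-|x_{\sigma'_{j'}}|\bigr)-8\theta\varepsilon-o(\varepsilon).
$$

Add this to (3.7) and compare with (3.6). The terms $m\ell\varepsilon^2$ and the radial terms cancel, leaving

$$
\frac{\delta^2\varepsilon}{4}\le\frac{\delta^2\varepsilon}{10}+\frac{8\delta^2\varepsilon}{100}+o(\varepsilon).
$$

This is false for small $\varepsilon$. ∎

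### 3.4. Step (IV). Restoring the horizon and the attitude

**Lemma 3.8.** *Let $y_0,\dots,y_n$ be consecutive points of a path, with $n\ge C$. One can give the final attitude of the path any prescribed value by moving each of $y_1,\dots,y_{n-1}$ a distance at most $C/n$ within the unit ball.*

*Proof.* First multiply these points by $1-C_1/n$, with $C_1$ to be chosen. Let $Q_t$ be the resulting attitudes along this stretch. Let $g\in\mathrm{SO}(3)$ be the rotation by which the resulting final attitude must be multiplied on the left, and let $\vartheta\le\pi$ be its angle. Choose a root $g_1$ with $g_1^{n-1}=g$ and angle $\vartheta/(n-1)$.

Replace $Q_t$ by $g_1^{t-1}Q_t$ for $1\le t\le n$, and multiply all later attitudes on the left by $g$. Only the increments $Q_t^{-1}Q_{t+1}$ with $1\le t<n$ change, and they become $Q_t^{-1}g_1Q_{t+1}$. By Claim 3.1(a), the new increments are produced by moving the points a further distance at most $C_2\vartheta/n$, with $C_2$ independent of $C_1$. Take $C_1=\pi C_2$. ∎

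Assume that $\Pi_{\rm i}$ and $\Pi_{\rm f}$ are within $\varepsilon$ of $e_2$. The *extension* of an admissible control is the path $(e_2,\Pi_0,\dots,\Pi_N,e_2)$. Let $\mathcal A_w$ be the set of admissible controls whose extension is a loop with itinerary $I(w)$.

**Lemma 3.9.** *Let $\varepsilon$ be sufficiently small, and let $N$ be sufficiently large in terms of $\varepsilon$. There are at least $2^{\varepsilon N}$ words $w$, each of length at least $\varepsilon N$, such that $\mathcal A_w$ contains a control whose extension has excess at most $\varepsilon/40$.*

*Proof.* Let $\delta=10^{-3}$ and let $K\ge1$ be a constant to be fixed before $\varepsilon$. Put

$$
k=\lceil K/(\varepsilon\ell)\rceil,\qquad n_*=\lceil k\ell+C_0L\rceil.
$$

A standard loop with $2k$ labels has at most $n_*$ steps and energy $o(\varepsilon)$. Also $n_*\ge K/\varepsilon$ and $k\ell\varepsilon^2=K\varepsilon+o(\varepsilon)$.

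Take any word $W\in\{\pm1\}^N$ and a loop of action $\alpha(W)$ with itinerary $I(W)$. By Proposition 3.7, its radius exceeds $1-\delta$ and $V=o(1)$. Apply Lemma 3.6, and let $n_j$ be the length of $H_j$. Inequality (3.6) gives

$$
\varepsilon^2(\sigma_{j+1}-\sigma_j)\le A[\sigma_j,\sigma'_{j+2}]\le4\delta\varepsilon+o(\varepsilon).
$$

Hence $n_{j+1}-n_j\le6\delta/\varepsilon$. Moreover $n_0=0$ and $n_j\ge2j$.

Let $j$ be the largest index with $n_j+n_*\le N-2$. For large $N$,

$$
j\ge\varepsilon N,\qquad j+k<N,\qquad N-2-n_j-n_*\le6\delta/\varepsilon.
$$

Let $w$ consist of the first $j+k$ letters of $W$. Form a loop $Z$ of length $N-2$ and itinerary $I(w)$ by following $H_j$, then a standard loop, and then resting at $e_2$. Its action satisfies

$$
A(Z)\le A[0,\sigma_j]+k\ell\varepsilon^2+8\delta\varepsilon+o(\varepsilon).
$$

On the other hand, $\alpha(w)+A(T_{j+k+1})\ge\alpha(W)$. The interval $[\sigma_j,\sigma'_{j+k+1}]$ contains $k$ cycles, so Lemmas 3.6 and 3.5 give

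$$
\begin{aligned}
\alpha(w)&\ge A[0,\sigma'_{j+k+1}]-2\delta\varepsilon-o(\varepsilon)\\
&\ge A[0,\sigma_j]+k\ell\varepsilon^2-2\delta\varepsilon-o(\varepsilon).
\end{aligned}
$$

Thus $Z$ has excess at most $\varepsilon/100+o(\varepsilon)$.

The path $(\Pi_{\rm i},Z,\Pi_{\rm f})$ has length $N$. Adding $e_2$ at both ends gives a loop whose action exceeds $A(Z)$ by at most $C\varepsilon^2$.

To obtain the final attitude $R_{\rm f}$, apply Lemma 3.8 to the part of $Z$ after $H_j$. This part has $n\ge K/\varepsilon$ steps and energy $o(\varepsilon)$. Each of its kicks changes by at most $C/n$, so its new energy is at most $o(\varepsilon)+C\varepsilon/K$. By the pointwise bounds in Lemma 3.4, the linear interpolation between the old and new paths is confined. The itinerary is therefore unchanged.

Fix $K$ so that $C/K\le1/100$. The excess is then at most $\varepsilon/50+o(\varepsilon)\le\varepsilon/40$. Finally, $w$ begins with the first $\lceil\varepsilon N\rceil$ letters of $W$, and these were arbitrary. ∎

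### 3.5. Step (V). Counting

*Proof of (EX-i).* Use the Cayley parameter $f_t$ of $F(\Pi_t)$ from Appendix B.1 as an extra unknown, subject to $|f_t|\le f_*$. The matrices $F$, $B$ and $D\Phi$ are rational functions of $f_t$ of absolutely bounded degree, with nonvanishing denominators. The last line of (2.3) needs to be checked only at the vertices of the box.

After clearing denominators and introducing squared slack variables, the constraints and (2.3) with $\nu=-1$ define a real algebraic set. It has $O(N)$ unknowns and equations of bounded degree, and it projects onto $\mathcal E$. By Milnor's theorem [10], an algebraic subset of $\mathbb R^m$ defined by equations of degree at most $D$ has at most $D(2D-1)^{m-1}$ components. This gives the bound $e^{\Gamma N}$.

Two points in a component of this algebraic set are joined by a continuous curve that is $C^1$ outside finitely many points [3]. Along such a curve, the stationarity conditions (2.3) express the derivative of $\mathscr J$ as a combination of the derivatives of the equality constraints and the active inequality constraints. All of these derivatives vanish, since an active inequality constraint is at its maximum. Thus $\mathscr J$ takes finitely many values on $\mathcal E$ and is constant on each component.

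*Proof of (EX-ii).* Fix $\varepsilon$ small enough for Lemma 3.9 and for Proposition 3.7 with $\delta=\frac12$. Let $w$ be a word given by Lemma 3.9. The set $\mathcal A_w$ is nonempty and compact. Let $\mathcal M_w$ be the set of minimizers of $\mathscr J$ on it.

The action of an extension equals $2h^2\mathscr J$ plus a term independent of the control. Every element of $\mathcal M_w$ therefore has excess at most $\varepsilon/40$. By Proposition 3.7, it satisfies all of (3.1) strictly. Since the itinerary is locally constant, $\mathcal A_w$ is a neighborhood of $\mathcal M_w$ in the admissible set.

It follows that $\mathcal M_w$ is open and closed in a level set of $\mathscr J$ on the admissible set. This level set is semialgebraic, so $\mathcal M_w$ has finitely many components, and each is a trap.

By Claim 3.3, these traps admit no abnormal multipliers and lie in $\mathcal E$. Since the cost is constant on components of $\mathcal E$, each trap is an entire component. Different words give disjoint sets $\mathcal A_w$, so there are at least $2^{\varepsilon N}$ traps.

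*Proof of (EX-iii).* A control in one of these traps has at least $\varepsilon N-1$ cycles. At most $\varepsilon N/2$ of them last longer than $2/\varepsilon$ steps. By (3.4) and the Cauchy–Schwarz inequality, each of the others has energy at least $\varepsilon e^{-2\Lambda/\varepsilon}/C$. The cost is therefore at least a positive constant times $N$.

By contrast, applying Lemma 3.8 to the constant part of $(\Pi_{\rm i},e_2,\dots,e_2,\Pi_{\rm f})$ gives an admissible control with energy at most $C\varepsilon^2+C/N$. A sufficiently small $\kappa$ now satisfies every assertion of the theorem. ∎

## 4. Example

In the single-axis example of [13], step $t$ rotates the body through $\arcsin(h\omega_t)$, and $\omega_{t+1}=\omega_t+hu_t$. The maneuver called $\mathcal T_1$ there changes the orientation by a quarter turn, with

$$
h=0.05,\quad N=2000,\quad c=0.025,\quad d=0.0875,\quad\omega_0=0,\quad\omega_N=0.08.
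$$

The computed extremal is reported to pass through all orientations. We check that an optimal maneuver does not go around the circle.

Write $\omega_t=0.08\,t/N+y_t$, so that $y_0=y_N=0$, and put

$$
Y=h\Bigl(\frac{N^3-N}{12}\sum_t(y_{t+1}-y_t)^2\Bigr)^{1/2}.
$$

The cost is an increasing function of $Y$. Summation by parts and the Cauchy–Schwarz inequality give $h\sum|y_t|\le Y$, with equality when $y_t$ is a multiple of $t(N-t)$. The total rotation angle is $3.998+h\sum y_t$, up to an error below $10^{-4}$.

Depending on the orientation convention, this angle must equal $\pi/2$ or $3\pi/2$ modulo $2\pi$. A multiple of $t(N-t)$ attains the respective value exactly, obeys both bounds, and has $Y<2.43$ or $Y<0.72$, respectively.

An optimal maneuver satisfies the same bound on $Y$. Its total angle is therefore exactly $\pi/2$ or $3\pi/2$, and its total backward rotation is at most $Y+10^{-4}$. In both cases its orientations lie in an arc shorter than $5.5$ radians. An extremal that goes around the whole circle is thus not a global minimizer. This is consistent with the theorem of [13], whose conditions are only necessary.

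## Appendix A. Proof of Proposition 2.5

Let $d=1$, and take $\varepsilon=N^{-2}$ in Claim 3.2. Let $M=\lceil\kappa'N/\log N\rceil$ with $\kappa'$ small. By concatenating meridians, we realize any of the $4^M$ itineraries of length $2M$ by a path from $re_2$ to $re_2$ with at most $N/2$ steps and $\sum|v_t|\le C/N$.

Since $R_{t+1}\Pi_{t+1}-R_t\Pi_t=R_{t+1}v_t$, the attitude $R$ at the end of this path satisfies $|Re_2-R_{\rm f}e_2|\le C/N$. Thus $R^{-1}R_{\rm f}$ is within $C/N$ of a rotation about $e_2$.

Spend the remaining steps at $r'e_2$, returning to $re_2$ at time $N$. By Claim 3.1(a), some $r'$ with $|r'-r|\le C/N$ makes the final attitude error an angle $\vartheta\le C/N$. The correction in the proof of Lemma 3.8, without the initial shrinking, removes this error by moving the points of this last stretch at most $C/N^2$. Each itinerary is therefore realized by an admissible control of energy at most $C/N^2$.

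Let $\mathcal S$ be the compact set of admissible controls with energy at most $N^{-3/2}$. On $\mathcal S$ we have $\sum|v_t|\le N^{-1/4}$. Hence $|\Pi_t|$ stays within $N^{-1/4}$ of $r$, and $|pq|\le CN^{-1/4}$. For large $N$, the inequalities (3.1) and the bounds in (2.2) are strict on $\mathcal S$, and the itinerary is locally constant there.

Minimize the energy over the part of $\mathcal S$ with a given itinerary. The minimum is at most $C/N^2<N^{-3/2}$, so this part is a neighborhood of its minimizers in the admissible set. As in Step (V), it contains a trap. ∎

## Appendix B. Proofs of the Claims

### B.1. Proof of Claim 3.1

Write $F=(I+\hat f)(I-\hat f)^{-1}=I+2(\hat f+\hat f^2)/(1+|f|^2)$. We have

$$
\hat fJ_d+J_d\hat f=\widehat{Jf},\qquad\hat f^2J_d-J_d\hat f^2=\widehat{f\times Jf}.
$$

The equation defining $F(x)$ and the formula $\Phi(x)=F^{\top}x$ therefore become

$$
hx=\frac{2(Jf+f\times Jf)}{1+|f|^2},\qquad h\Phi(x)=\frac{2(Jf-f\times Jf)}{1+|f|^2}. \tag{B.1}
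$$

The first right side has derivative $2J$ at $f=0$. It is a diffeomorphism on a ball $|f|\le f_*$, and we may assume $3J_2^2f_*^2\le J_1^2$ and $abJ_2f_*<1$. For small $h$ this defines $f(x)=\frac h2J^{-1}x+O(h^2)$, with the error estimate valid in $C^1$.

Replacing $f$ by $-f$ in (B.1) shows that $\Phi^{-1}(x)=-\Phi(-x)$. Taking $f$ parallel to $e_2$ gives the formula for $F(re_2)$. This proves (a).

With $y=Jf$,

$$
-f\times Jf=\bigl(-b^2y^{(2)}y^{(3)},\ (a^2+b^2)y^{(1)}y^{(3)},\ -a^2y^{(1)}y^{(2)}\bigr).
$$

Together with $q^2-p^2=4ab\,x^{(1)}x^{(3)}$, this proves (c). The forms $p$ and $q$ take the values $ab\,y^{(2)}p(y)$ and $-ab\,y^{(2)}q(y)$ on this vector. Hence (B.1) gives the identities in (b), with

$$
\lambda=2\operatorname{artanh}\bigl(abJ_2f^{(2)}\bigr).
$$

It remains to bound $\lambda$. Put $\varphi=|f^{(2)}|$ and $s=|f|^2-\varphi^2\le1$. Then

$$
|Jf|^2\ge J_2^2\varphi^2(1+3s)\ge J_2^2\varphi^2(1+s)^2,\qquad1+|f|^2\le(1+\varphi^2)(1+s).
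$$

Since $f\times Jf$ is orthogonal to $Jf$, (B.1) gives $h|x|\ge2J_2\varphi/(1+\varphi^2)$. Therefore

$$
|\lambda(x)|\le2\operatorname{artanh}\Bigl(abJ_2\tan\bigl(\tfrac12\arcsin(h|x|/J_2)\bigr)\Bigr).
$$

The right side is a convex function of $|x|\in[0,1]$ that equals $0$ at $0$ and $\Lambda$ at $1$. It is thus at most $\Lambda|x|$. ∎

### B.2. Proof of Claim 3.2

On a meridian, the nonzero one of $|p|,|q|$ is proportional to the distance from the axis $\mathbb Re_2$. By (3.2), free motion increases this distance geometrically in the initial cap and decreases it geometrically in the final cap. The passage between the caps takes at most $C$ steps.

If $z$ is within $\varepsilon$ of the initial pole, first kick it to the point of the meridian at distance $\varepsilon$ from that pole. Free motion then comes within $\varepsilon$ of the final pole in at most $CL$ steps, and one more kick reaches it. Both kicks have size at most $C\varepsilon$, because $\Phi$ is Lipschitz and fixes the poles. The path ending at $z$ is constructed in the same way using $\Phi^{-1}$. ∎

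### B.3. Proof of Claim 3.3

Suppose that (2.3) has a nontrivial solution with $\nu=0$. The torque bounds are inactive, so all $\xi^t$ vanish and

$$
B(\Pi_t)^{\top}\rho^t=-\mu^t\Pi_t\qquad(1\le t<N).
$$

The vectors $\rho^t$ have a common norm. If it were zero, all $\mu^t$ would vanish too, so we may take it to be $1$. By Claim 3.1(a), $\rho^{t-1}=F(\Pi_t)\rho^t$ is a nonzero multiple of $J\Pi_t+O(h)$. Consequently

$$
\chi_t:=\frac{|\langle\rho^{t-1},\Pi_t\rangle|}{|\Pi_t|}=\chi(\Pi_t)+O(h),\qquad\text{where }\chi(x):=\frac{\langle Jx,x\rangle}{|Jx|\,|x|}.
$$

On the other hand, $\rho^t=F(\Pi_t)^{\top}\rho^{t-1}$ and $\Pi_{t+1}=F(\Pi_t)^{\top}\Pi_t+v_t$. Hence $|\chi_{t+1}-\chi_t|\le4\eta$.

Let a descent start at time $s$. Then $s\ge1$, and $\Pi_s$ is within $O(h)$ of the line spanned by $(b,0,-a)$. This vector is not an eigenvector of $J$, so $\chi$ has a value $\bar\chi<1$ on that line, depending only on $J$.

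The point $\Pi_s$ is also within $O(\eta)$ of a point on a descending meridian. The free orbit of that point moves south and is within $h$ of the south pole after $m_0$ steps, where $m_0$ depends only on $J$ and $h$. Choose $\eta$ so small that $4m_0\eta\le h$ and that the confined path stays within $h$ of this orbit for $m_0$ steps.

The path cannot end during these steps, so $s+m_0<N$. Since $\chi=1$ at the pole, we obtain

$$
1-O(h)\le\chi_{s+m_0}\le\chi_s+h\le\bar\chi+O(h).
$$

This is impossible when $h_0$ is small. ∎
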